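\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\mb}[1]{\mathbf{#1}}

\title{Fast Auctions for Independent Single-Minded Buyers:\\
Polylogarithmic Revenue Loss after Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much revenue a seller can obtain from $N$ single-minded buyers if he may prepare at length but must process the bids quickly. Bundles and values are private, and are drawn from known finite distributions, independently across the buyers. The optimal auction solves a set packing problem on every bid vector, and with $S$ items the worst-case approximation threshold of that problem is about $\sqrt S$. We show that, for every such prior, there is a dominant-strategy auction that solves no packing problem and loses only a factor $O(\log^2N/\log\log N)$ of the Bayesian optimal revenue. It either makes one linear-time pass over the bids at a single price, or sells to at most one buyer from a precomputed menu. No hazard rate condition is needed. Finding the auction remains hard, but one exactly solved sample instance suffices to design an auction with loss $O(\log^3(Nk))$ in polynomial time, even if each buyer bids on $k$ alternative bundles. Conversely, if satisfiability has no subexponential-size circuits, then on some priors every auction computed by a circuit of size polynomial in $N$ and $S$ loses a factor $\Omega(\log N/(\log\log N)^2)$.
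\end{abstract}

\section{Introduction} \label{sec:introduction}
Consider a seller who has $S$ items and faces $N$ \textit{single-minded} buyers. Each buyer wants one bundle of the items, and a part of that bundle is worth nothing to him. The seller observes neither the bundle nor its value. He knows only their probability distributions, which are independent across the buyers (henceforth referred to as the \textit{prior}). He would like an auction that earns a large expected revenue and that he can run in a reasonable time.

These two goals appear to conflict. Extending Myerson's theory \cite{Myerson81}, Abhishek and Hajek \cite{AH10} identified the revenue optimal auction when larger bundles have larger values in the hazard rate order. Its winners form a maximum weight independent set of the conflict graph of the bids. They also observed that the greedy scheme of \cite{Lehmann02} is fast but loses a factor $\sqrt S$, and that doing substantially better is NP-hard. Without the hazard rate order there is a further difficulty: optimal menus can be arbitrarily large even for one buyer with three possible bundles \cite{Devanur20}. Posted price auctions are fast, but the guarantees of \cite{CHMS10,FGL15} deteriorate linearly with the bundle size.

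This paper asks whether the $\sqrt S$ barrier applies to the \textit{running} of a Bayesian auction. Such an auction is built for one prior, before any bid is seen. The hardness proof, read in this setting, uses a prior concentrated on a single bid vector. For that prior the optimal auction is hard to find, but trivial to run once found. A general prior has exponentially many bid vectors, so the seller cannot store an allocation for each of them. The question is whether a short summary of the prior can take the place of winner determination.

The closest results concern online selection under downward closed constraints, which includes single-minded buyers with known bundles. Rubinstein \cite{Rubinstein16} showed that an online rule can come within a factor $O(\log^2N)$ of the optimal welfare, and Zhang \cite{Zhang26} improved the factor to $O(\log^2N/\log\log N)$. These results measure the cost of not knowing future bids. Rubinstein's algorithms consult an oracle for an intractable problem as the bids arrive, and Zhang's argument bounds the optimal online policy. Aminian, Niazadeh, and Nuti \cite{ANN26} introduced the idea of starting a greedy rule from an imaginary feasible set, drawn from a Gibbs distribution that the rule then preserves. Their benchmark is an ex ante relaxation, against which a loss of order $\sqrt N$ is unavoidable for general constraints.

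We make three contributions. First, every independent prior admits an auction that performs no winner determination and loses a factor $O(\log^2N/\log\log N)$ of the optimal revenue. Bundles are private and no ordering of the distributions is assumed. The same factor holds for welfare, with a deterministic linear-time auction. Thus Zhang's ratio can be attained with essentially no computation at bid time. The proof uses the idea of \cite{ANN26}, and compares the resulting sales with the true optimum through the partition function of the Gibbs distribution. Second, for a loss of $O(\log^3(Nk))$, the only hard step in the design is to solve one sampled instance. This holds for buyers who bid on up to $k$ alternative bundles, and an inexact solver costs only its own approximation ratio. Third, some loss is necessary. No constant factor can be guaranteed by circuits of size polynomial in $N$ and $S$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, and under a subexponential hardness assumption the loss is at least nearly logarithmic. We do not close the gap between $\log N$ and $\log^2N$.

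Section \ref{sec:model} sets out the model. Section \ref{sec:auction} constructs the auctions and states the lower bound. Section \ref{sec:discussion} discusses the assumptions and some extensions, and Section \ref{sec:conclusions} concludes.

\section{Model and Notation} \label{sec:model}
There are $N\geq2$ buyers and $S$ items. The \textit{type} of a buyer is a list of at most $k$ pairs $(b,v)$, where $b$ is a nonempty bundle and $v\geq0$. The value $y(h)$ of a type $y$ for a set of items $h$ is the largest $v$ among its pairs with $b\subseteq h$, and is zero if there is no such pair. Buyers are single minded when $k=1$. Payoffs are quasilinear and buyers are risk neutral.

The type of buyer $n$ is a random variable $Y_n$ with finite support, and $Y_1,\ldots,Y_N$ are independent. Let $X_n$ be the largest value in the list $Y_n$. When $k=1$ we write $Y_n=(B_n,X_n)$; the joint distribution of $B_n$ and $X_n$ is arbitrary.

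An \textit{allocation} is a vector $\mb h=(h_1,\ldots,h_N)$ of pairwise disjoint sets of items. We write $|\mb h|$ for the number of its nonempty entries, and $\mb h_{-n}$ for the entries other than $h_n$. Note that $|\mb h|\leq r\triangleq\min\{N,S\}$. The optimal welfare is
\[
W^*\triangleq\E{\max_{\mb h}\sum_{n}Y_n(h_n)}.
\]
The optimal revenue $R^*$ is the largest expected revenue of a possibly randomized auction that is Bayesian incentive compatible (IC) and interim individually rational (IR). No computational restriction is placed on this benchmark.

We distinguish the \textit{design} of an auction, which uses only the prior, from its \textit{execution} on a bid vector. The auctions below approach the buyers in the order $1,\ldots,N$. Any other order fixed in advance would serve equally well.

\section{Approximately Optimal Auction} \label{sec:auction}
In this section we describe two auction formats, reduce revenue maximization to the problem of making many sales at one price, and solve that problem approximately. We then give a lower bound that applies to every format.

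\subsection{Reduction to a single price} \label{sec:reduction}
The main format is the \textit{placeholder auction} (henceforth PA) of Algorithm \ref{alg:pa}. Before the bids arrive, the seller puts some items on hold in the names of some buyers. These placeholders keep an early buyer from taking a bundle that would obstruct too many later ones. A buyer is not confined to the items held in his name.

\begin{algorithm}
\caption{Placeholder auction (PA)} \label{alg:pa}
The parameters are a price $\rho>0$, a set of \textit{invited} buyers, and an initial allocation $\mb h$ of \textit{placeholders}. For $n=1,\ldots,N$:
\begin{enumerate}
\item If buyer $n$ is not invited, set $h_n\leftarrow\emptyset$.
\item If he is invited, look for the pairs $(b,v)$ in his bid such that $v\geq\rho$ and $b$ is disjoint from every entry of $\mb h_{-n}$. If there is one, take the first of largest value, sell him $b$ at price $\rho$, and set $h_n\leftarrow b$. If there is none, leave $h_n$ unchanged.
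\end{enumerate}
A buyer to whom no sale is made receives nothing and pays nothing.
\end{algorithm}

The vector $\mb h$ is an allocation at all times, so the bundles sold are disjoint. The items offered to a buyer and their price do not depend on his bid. Hence truthful bidding is a dominant strategy, and it never gives a negative payoff. A PA is deterministic and is specified by one price and $N+S\lceil\log_2(N+1)\rceil$ bits. By storing the current holder of each item, it is executed in time linear in $N$, $S$, and the total length of the bids. We call a PA \textit{plain} if everyone is invited and all placeholders are empty.

The second format deals with rare high values. Define
\[
\tau\triangleq\min\Big\{t\geq0:\ \sum_n\Prob{X_n>t}\leq\tfrac12\Big\}.
\]
For each buyer $n$ separately, consider the following linear program. Assign to each of his types a lottery over its listed bundles and the empty set, together with a payment. Maximize the expected payment, subject to the one-buyer IC and IR constraints and to the requirement that types with $X_n\leq\tau$ receive nothing and pay nothing. The size of this program is polynomial in $k$ and the number of types of buyer $n$. Its solution, together with the option of declining, is his \textit{menu}.

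The \textit{single-sale auction} (henceforth SSA) offers these menus in turn, and stops at the first buyer who does not decline. Choosing the option meant for his type is a dominant strategy for a buyer and is IR, with payoffs averaged over the lottery. Let $R_1$ be the expected revenue of the SSA.

Finally, let $J\triangleq\lceil\log_2(2r)\rceil$, let $\rho_j\triangleq2^{-j}\tau$, and define the \textit{capped welfare}
\[
W_\tau\triangleq\E{\max_{\mb h}\sum_n\min\{Y_n(h_n),\tau\}}.
\]
The following is a core--tail decomposition in the manner of \cite{LiYao13,Rubinstein16}.

\begin{proposition} \label{prop:reduction}
For every $k$ and every independent prior:
\begin{enumerate}[(i)]
\item $R^*\leq W_\tau+\tau+4R_1$.
\item $W^*\leq W_\tau+2W_1$, where $W_1$ is the expected welfare of some plain PA.
\item If $\tau>0$, the plain PA with price $\tau$ has expected revenue at least $\tau/3$.
\item For every type vector $\mb y$ and every allocation $\mb h$,
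\[
\sum_n\min\{y_n(h_n),\tau\}\leq\tau+\sum_{j=1}^J\rho_j\,\big|\{n:y_n(h_n)\geq\rho_j\}\big|.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

For $\rho>0$, let $\kappa(\rho)$ be the expectation of the largest number of buyers who can simultaneously be given sets worth at least $\rho$ to them. Proposition \ref{prop:reduction} leaves us with the following problem.

\medskip
\noindent\textbf{Single price problem (SPP).} Given $\rho$, choose the invited buyers and the placeholders so that the expected number of sales of the PA is as large a fraction of $\kappa(\rho)$ as possible.

\subsection{Approximate solution of the SPP} \label{sec:spp}
We choose the placeholders at random so that they are statistically indistinguishable from real purchases. One pass over the buyers then turns a known fraction of them into sales. This is the simulate-then-replace method of \cite{ANN26}, here with a Metropolis update that accommodates private bundles. To relate the sales to $\kappa(\rho)$ we use a generating function of the offline optimum, a tool also used in \cite{Zhang26}. Define
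\[
\Gamma\triangleq\frac{1+3\ln N}{\ln(1+\ln N)}.
\]

\begin{proposition} \label{prop:spp}
Let the buyers be independent and single minded. For every $\rho>0$, some PA with price $\rho$ makes at least $\kappa(\rho)/\Gamma$ sales in expectation.
\end{proposition}
\begin{proof}
Let $s$ be the largest expected number of sales among the finitely many PAs with price $\rho$. For $\lambda>0$, define
\[
w_n(\emptyset)\triangleq1,\qquad w_n(b)\triangleq\lambda\,\Prob{B_n=b,\ X_n\geq\rho}\quad(b\neq\emptyset),\qquad
Z(\lambda)\triangleq\sum_{\mb h}\prod_nw_n(h_n),
\]
where the sum is over all allocations. Let $\nu$ be the distribution on allocations given by $\nu(\mb h)=\prod_nw_n(h_n)/Z(\lambda)$.

We first bound $Z$ from below. Call a set of buyers \textit{servable} if their values are at least $\rho$ and their bundles are disjoint. By independence, $Z(\lambda)$ is the expectation of $\sum_A\lambda^{|A|}$, summed over the servable sets $A$. Let $\alpha$ be the size of a largest servable set. All subsets of that set are servable, so Jensen's inequality gives
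\begin{equation} \label{eq:lower}
Z(\lambda)\geq\E{(1+\lambda)^\alpha}\geq(1+\lambda)^{\kappa(\rho)}.
\end{equation}

Next, draw the placeholders from $\nu$, and invite each buyer independently with probability $\lambda/(1+\lambda)$. We claim that $\mb h$ has distribution $\nu$ before every turn. Suppose this holds before the turn of buyer $n$. At that time $\mb h$ is independent of his type and of his invitation. Condition on $\mb h_{-n}$, and let $\mathcal C$ be the collection of sets of items disjoint from its entries, including $\emptyset$. The conditional distribution of $h_n$ is proportional to $w_n$ on $\mathcal C$.

For distinct $c,c'\in\mathcal C$, the turn changes $h_n$ from $c$ to $c'$ with probability $w_n(c')/(1+\lambda)$. Indeed, for $c'=\emptyset$ this happens exactly when the buyer is not invited. For $c'\neq\emptyset$ it happens exactly when he is invited, $B_n=c'$, and $X_n\geq\rho$. The probability of starting at $c$ and moving to $c'$ is therefore proportional to $w_n(c)w_n(c')$, which is symmetric in $c$ and $c'$. So the turn preserves $\nu$, and the claim follows.

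Put $f\triangleq\sum_{c\in\mathcal C,\,c\neq\emptyset}w_n(c)$. Given $\mb h_{-n}$, a sale is made to buyer $n$ with probability $f/(1+\lambda)$, while $h_n$ is nonempty under $\nu$ with probability $f/(1+f)\leq f$. Take expectations and sum over $n$. Since a randomly chosen PA makes at most $s$ sales in expectation,
\[
s\geq\frac{1}{1+\lambda}\sum_{\mb h}\nu(\mb h)\,|\mb h|=\frac{\lambda}{1+\lambda}\cdot\frac{Z'(\lambda)}{Z(\lambda)}.
\]
Thus $(\ln Z)'(\lambda)\leq s(1+1/\lambda)$ for all $\lambda>0$. Integrating from $1/N$ to $\ln N$,
\begin{equation} \label{eq:upper}
\ln Z(\ln N)\leq\ln Z(1/N)+s\big(\ln N+\ln(N\ln N)\big)\leq\ln Z(1/N)+3s\ln N.
\end{equation}

The plain PA makes a sale whenever some value is at least $\rho$, so $\Prob{X_n\geq\rho}\leq s$ for every $n$. Dropping the disjointness requirement from the definition of $Z$ gives $Z(1/N)\leq(1+s/N)^N\leq e^s$. Now \eqref{eq:lower} and \eqref{eq:upper} yield $\kappa(\rho)\ln(1+\ln N)\leq s(1+3\ln N)$.
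\end{proof}

\subsection{Revenue guarantees} \label{sec:guarantees}
Propositions \ref{prop:main} and \ref{prop:sample} are our main positive results. The first shows that a good fast auction always exists.

\begin{proposition} \label{prop:main}
For every independent prior over single-minded buyers, either the SSA or some PA has expected revenue at least $R^*/(J\Gamma+10)$. Also, some PA has expected welfare at least $W^*/(J\Gamma+5)$. Here
\[
J\Gamma=O\left(\frac{\log N\cdot\log(2\min\{N,S\})}{\log\log N}\right).
\]
\end{proposition}
\begin{proof}
If $\tau=0$, then $W_\tau=0$ and parts (i) and (ii) of Proposition \ref{prop:reduction} suffice. Otherwise, let $R_0$ be the largest expected revenue of a PA with a price in $\{\tau,\rho_1,\ldots,\rho_J\}$. Part (iii) gives $\tau\leq3R_0$. Part (iv) and Proposition \ref{prop:spp} give
\[
W_\tau\leq\tau+\sum_{j=1}^J\rho_j\kappa(\rho_j)\leq(J\Gamma+3)R_0.
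\]
Hence $R^*\leq(J\Gamma+6)R_0+4R_1$ and $W^*\leq(J\Gamma+3)R_0+2W_1$. The welfare of a PA is at least its revenue, and both claims follow.
\end{proof}

The distribution $\nu$ may be hard to sample. We now give a design that needs only an ordinary winner determination routine and calls it once. A \textit{solver} is any procedure, possibly randomized, that maps a bid vector to an allocation. Suppose it is run on a type vector drawn from the prior, with all values capped at $\tau$. For $\beta\geq1$, we call it \textit{$\beta$-approximate} if the expected capped welfare of its output is at least $W_\tau/\beta$. It need not be monotone or have any worst-case guarantee. Let $L\triangleq\lceil\log_2(Nk)\rceil$.

\begin{algorithm}
\caption{Design from one solved instance} \label{alg:design}
If $\tau=0$, output the SSA. Otherwise:
\begin{enumerate}
\item Draw a type vector $\hat{\mb Y}$ from the prior. Run the solver on it, with values capped at $\tau$, to obtain an allocation $\hat{\mb h}$.
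\item Choose $j$ uniformly from $\{1,\ldots,J\}$ and set $\rho=\rho_j$. Let $A\triangleq\{n:\hat Y_n(\hat h_n)\geq\rho\}$. For $n\in A$, let $a_n\subseteq\hat h_n$ be a bundle listed in $\hat Y_n$ with value at least $\rho$.
\item Leave each buyer uninvited, independently, with probability $\eta\triangleq1/(2L+2)$. Give each uninvited $n\in A$ the placeholder $a_n$. All other placeholders are empty.
\item With probability $1/3$ each, output this PA, the plain PA with price $\tau$, or the SSA.
\end{enumerate}
\end{algorithm}

\begin{proposition} \label{prop:sample}
Let the buyers be independent, with at most $k$ pairs in each type, and let the solver be $\beta$-approximate. Averaged over the design and the bids, the auction output by Algorithm \ref{alg:design} has revenue at least
\[
\frac{R^*}{54\,\beta\,(L+1)^2J}.
\]
Apart from its one call to the solver, the design takes time polynomial in the total length of the tables describing the $N$ type distributions.
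\end{proposition}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

The solver never sees the actual bids. Its errors therefore have no effect on incentives, and the same design can be used for any number of later auctions with the same prior.

\subsection{A lower bound for fast auctions} \label{sec:lower}
We next ask whether a more elaborate fast auction could lose only a constant factor. Call a prior \textit{known-value} if the buyers are independent and single minded, and each has only one possible value. Such a prior satisfies the hazard rate order of \cite{AH10} trivially. It has $R^*=W^*$, because the seller can allocate efficiently and charge every winner his value. Also $R_1=0$, so the guarantee of Proposition \ref{prop:main} is attained by a PA.

An auction for such a prior has \textit{size} $Q$ if its set of winners is computed, from the reported bundles and random bits, by a Boolean circuit with at most $Q$ gates. The circuit may depend on the prior in any way. The second part of the next proposition uses the following assumption, which is weaker than the nonuniform exponential time hypothesis.

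\begin{assumption} \label{ass:sat}
There is a $\delta>0$ such that, for infinitely many $\ell$, no circuit of size $2^{\ell^\delta}$ decides the satisfiability of 3CNF formulas of length $\ell$.
\end{assumption}

\begin{proposition} \label{prop:lower}
Fix any constant $c$.
\begin{enumerate}[(i)]
\item If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then for every integer $G\geq2$ there are known-value priors, with $N$ arbitrarily large and $S\leq N^2$, on which every IC and IR auction of size $N^c$ has expected revenue at most $3R^*/G$.
\item Under Assumption \ref{ass:sat}, the same holds with $G=\Omega\big(\log N/(\log\log N)^2\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:C}. The bound is proved for welfare and makes no use of incentives.
\end{proof}

Size is measured here against the length of a bid vector. The priors in the proof can have many more than $N^c$ possible bundles per buyer, so the proposition does not cover circuits as large as the table of the prior.

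\section{Discussion} \label{sec:discussion}
We comment here on the assumptions behind these results and on their scope.

\begin{enumerate}[(a)]
\item \textbf{On the hazard rate order}: Under the assumptions of \cite{AH10}, lotteries can be avoided. Add one dummy item to every bundle. The auction of \cite{AH10} then sells only to a buyer with the highest monotone virtual valuation, and it is optimal among auctions with at most one winner. It thus earns at least $R_1$ and can replace the SSA. In their setting, Proposition \ref{prop:main} therefore improves the $\sqrt S$ guarantee of the greedy scheme to $J\Gamma+10$ with a deterministic auction. The improvement is exponential when $N$ is polynomial in $S$.

\item \textbf{Design complexity}: The call to the solver cannot simply be removed. For a prior concentrated on one bid vector, designing and then running an auction is an algorithm for set packing, to which the hardness result of \cite{Lehmann02} applies. Proposition \ref{prop:sample} shows that this cost has to be paid only once.

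\item \textbf{On the independence assumption}: With correlated bundles, a polynomial loss remains after any preprocessing, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For small fixed $\epsilon>0$, it is NP-hard to distinguish $N$-vertex graphs with an independent set of size $N^{1-\epsilon}$ from those with none of size $N^\epsilon$ \cite{Zuckerman07}. The argument of Lemma \ref{lem:hard} gives, for infinitely many $N$, a distribution on graphs of the first kind on which any circuit of size $N^c$ finds an independent set of size $N^\epsilon$ with probability below $1/N$. Let each vertex be a buyer of value one who wants his incident edges and one item of his own. Then $R^*\geq N^{1-\epsilon}$, while the circuit earns at most $N^\epsilon+1$.

\item \textbf{Tightness of the analysis}: The order $\log^2N/\log\log N$ is exact for our two formats. Following \cite{BIK07}, form a market of $q^q$ groups of $q$ buyers with known bundles, in which two buyers conflict exactly when their groups differ. Each has value $v$ with probability $1/q$, and zero otherwise. With probability at least $1/2$ some entire group has value $v$, so the optimal revenue is at least $qv/2$. A PA makes at most two sales in expectation, since its first sale fixes the group. Now take $2^j$ separate markets with $v=2^{-j}$, for each $1\leq j\leq q\lceil\log_2q\rceil$. Then $\log N=\Theta(q\log q)$ and $R^*=\Omega(q^2\log q)$, while every PA earns at most $4$ and the SSA at most $1$.

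\item \textbf{Other feasibility constraints}: The proofs of Propositions \ref{prop:reduction}--\ref{prop:main} use only two properties of allocations: shrinking an entry preserves feasibility, and any one buyer can be served alone. They therefore cover items in multiple supply and general downward closed constraints, with $r$ the largest possible number of winners. The PA then makes at most $N$ feasibility tests. In this generality, every online rule, however slow, can be forced to lose a factor $\Omega((\log N/\log\log N)^2)$ of the welfare \cite{RS26}.
\end{enumerate}

\section{Conclusions} \label{sec:conclusions}
For independent single-minded buyers, the polynomial inapproximability of winner determination limits the design of an auction, but does not force a polynomial loss in its execution. A single price with suitable placeholders, or else a sale to one buyer, comes within $O(\log^2N/\log\log N)$ of the optimal revenue. One solved instance is enough to design an auction with a somewhat larger polylogarithmic loss. Under Assumption \ref{ass:sat}, a nearly logarithmic loss is unavoidable for polynomial-size auctions. It remains open whether a fast auction that sees all bids at once can remove the second logarithm.

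\appendix
\section{Proof of Proposition \ref{prop:reduction}} \label{app:A}
Fix an IC and IR auction. Let $x_n(y)$ be the distribution of the set that buyer $n$ receives when he reports $y$ and the others are truthful, and let $m_n(y)$ be his expected payment. We write $y(x)$ for the expected value of a lottery $x$ to type $y$. The following lemma uses the discounting argument of Nisan; see \cite{CHK07}.

\begin{lemma} \label{lem:tail}
The linear program of buyer $n$ has value at least $\E{\big(m_n(Y_n)/2-\tau\big)\ind{X_n>\tau}}$.
\end{lemma}
\begin{proof}
For each type $y$ with $m_n(y)\geq0$, offer the lottery $x_n(y)$ at price $\tau+m_n(y)/2$. Let every type take a best offer if it gives a positive payoff, and decline otherwise. All payments are nonnegative, and the types with $X_n\leq\tau$ decline.

Suppose $m_n(y)>2\tau$. By IR, the offer made for $y$ gives type $y$ a payoff of at least $m_n(y)/2-\tau>0$. So $y$ takes the offer made for some type $y'$. His choice, and the IC constraint of the original auction, give
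\begin{align*}
y(x_n(y'))-m_n(y')/2&\geq y(x_n(y))-m_n(y)/2,\\
y(x_n(y))-m_n(y)&\geq y(x_n(y'))-m_n(y').
\end{align*}
Adding these shows $m_n(y')\geq m_n(y)$. Thus every type $y$, whether or not $m_n(y)>2\tau$, pays at least $m_n(y)/2-\tau$.

Finally, in the lottery taken by each type, replace every set by that type's best listed bundle inside it, or by $\emptyset$ if there is none. The value of the lottery is unchanged for that type and does not rise for any other. The result is a feasible solution of the linear program.
\end{proof}

We can now prove the four parts.

(i) In the SSA, buyer $n$ is reached whenever no earlier buyer has a value above $\tau$. So he is reached with probability at least $1/2$, independently of his type. Each linear program has a nonnegative value. By Lemma \ref{lem:tail} and the definition of $\tau$,
\[
R_1\geq\frac12\Big(\frac12\sum_n\E{m_n(Y_n)\ind{X_n>\tau}}-\frac\tau2\Big).
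\]
Hence the types with $X_n>\tau$ contribute at most $4R_1+\tau$ to the revenue of the original auction. By IR, the remaining types contribute at most the expected value of what they receive, which is at most $W_\tau$.

(ii) Take the plain PA with a price above $\tau$ but below every possible value that exceeds $\tau$. A buyer with $X_n>\tau$ gets his best bundle whenever no earlier buyer has a value above $\tau$. So $2W_1\geq\sum_n\E{X_n\ind{X_n>\tau}}\geq W^*-W_\tau$.

(iii) Since the supports are finite and $\tau>0$ is minimal, $\sum_n\Prob{X_n\geq\tau}>1/2$. By independence, a sale occurs with probability at least $1-e^{-1/2}>1/3$.

(iv) For every $v>0$,
\[
\min\{v,\tau\}\leq\rho_J+\sum_{j=1}^J\rho_j\ind{v\geq\rho_j}.
\]
This is clear if $v<\rho_J$. Otherwise, let $j\geq1$ be the least index with $v\geq\rho_j$. The right side then equals $2\rho_j=\rho_{j-1}\geq\min\{v,\tau\}$. Sum over the at most $r$ buyers with $y_n(h_n)>0$, and use $r\rho_J\leq\tau$. \qed

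\section{Proof of Proposition \ref{prop:sample}} \label{app:B}
The idea is that few sales can be described with few bits. Sales that avoid a random part of the sample solution must then avoid most of it. In that case many sample types could still have been served, and so could many real types. The count of possible sales, and the comparison of each sample type with its real counterpart, follow the analysis of the secretary algorithm in \cite{Rubinstein16}, which reoptimizes at each step.

\begin{lemma} \label{lem:select}
Let $U_i\geq0$ be finitely many random variables with $\E{U_i}\leq1$, and let $p_i>0$ be constants. If $i^*$ is a random index with $U_{i^*}>0$, then
\[
\E{\log_2U_{i^*}}\leq\E{\log_2(1/p_{i^*})}+\log_2\sum_ip_i.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $\E{\log_2(p_{i^*}U_{i^*})}\leq\log_2\E{\sum_ip_iU_i}\leq\log_2\sum_ip_i$.
\end{proof}

\begin{lemma} \label{lem:sample}
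Fix $j$ in Algorithm \ref{alg:design}. Let $a\triangleq\E{|A|}$, and let $s$ be the expected number of sales of the PA built in steps 1--3. Then $a\leq4(L+1)^2s+8L+14$.
\end{lemma}
\begin{proof}
A \textit{record} is a vector $u\in\{0,1,\ldots,k\}^N$, and $|u|$ is the number of its nonzero entries. Note that
\begin{equation} \label{eq:kraft}
\sum_u2^{-L|u|}=(1+k2^{-L})^N\leq e.
\end{equation}
Let $b_i(u)$ be the bundle in position $u_i$ of the real type $Y_i$, and $\hat b_i(u)$ the bundle in position $u_i$ of the sample type $\hat Y_i$. Each is $\emptyset$ if $u_i=0$ or the position does not exist.

Let $I$ be the set of buyers who buy, and $T$ the set of uninvited members of $A$. Then $\E{|I|}=s$ and $\E{|T|}=\eta a$. Let $u^*$ record the positions of the bundles sold. Let $t^*$ record the positions of the placeholders $a_n$, $n\in T$. Invited buyers have no placeholders, so at the turn of buyer $n$,
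\begin{equation} \label{eq:state}
h_i=b_i(u^*)\ \text{ for } i<n,\qquad h_i=\hat b_i(t^*)\ \text{ for } i>n.
\end{equation}

\textit{Sample bundles that are blocked.} For a record $u$, let $D(u)$ be the set of $n\in A$ such that $a_n$ meets $b_i(u)$ for some $i<n$. For fixed $u$, this set is independent of the invitations. Therefore
\[
U_u\triangleq(1-\eta)^{-|D(u)|}\,\ind{\text{all of $D(u)$ is invited}}
\]
has mean one. Every member of $D\triangleq D(u^*)$ is invited, because otherwise his placeholder would have prevented the sale that meets it. Apply Lemma \ref{lem:select} with $p_u=2^{-L|u|}$. Using \eqref{eq:kraft} and $-\log_2(1-\eta)\geq\eta$, we get
\begin{equation} \label{eq:D}
\eta\,\E{|D|}\leq Ls+2.
\end{equation}

\textit{Sample bundles that are not blocked.} Given records $u$ and $t$, say that a type \textit{fits at $n$} if it lists a bundle of value at least $\rho$ that is disjoint from $b_i(u)$ for all $i<n$ and from $\hat b_i(t)$ for all $i>n$. Define
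\[
V_{u,t}\triangleq\prod_{\substack{n\text{ invited}\\u_n=t_n=0}}\ind{Y_n\text{ does not fit at }n}\big(1+\ind{\hat Y_n\text{ fits at }n}\big).
\]
Fix $u$ and $t$. Condition on the invitations, and on $(Y_i,\hat Y_i)$ for all $i$ with $u_i\neq0$ or $t_i\neq0$. This determines which types fit at each $n$. The remaining real and sample types are independent, and $Y_n$ and $\hat Y_n$ fit with the same probability $f_n$. Each factor thus has mean $(1-f_n)(1+f_n)\leq1$, and $\E{V_{u,t}}\leq1$.

For the records $(u^*,t^*)$, \eqref{eq:state} shows that the real type of an invited buyer outside $I$ does not fit. Hence $V_{u^*,t^*}=2^{|F|}$, where $F$ is the set of invited buyers outside $I$ whose sample types fit. Lemma \ref{lem:select} with $p_{u,t}=2^{-L(|u|+|t|)}$ gives
\begin{equation} \label{eq:F}
\E{|F|}\leq L(s+\eta a)+3.
\end{equation}

If $n\in A$ lies outside $D\cup T\cup I$, then he is invited, and $a_n$ avoids both the earlier sales and the other sample bundles $a_i$. So $n\in F$. By \eqref{eq:D} and \eqref{eq:F},
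\[
a\leq\frac{Ls+2}{\eta}+\eta a+s+L(s+\eta a)+3.
\]
Since $(L+1)\eta=1/2$, this gives $a/2\leq(L+1)(2L+1)s+4L+7$, and the lemma follows.
\end{proof}

If $\tau=0$, the proposition follows from Proposition \ref{prop:reduction}(i). Otherwise, let $R_2$ be the expected revenue of the PA built in steps 1--3, and $R_3$ that of the plain PA with price $\tau$. Apply Proposition \ref{prop:reduction}(iv) to $\hat{\mb Y}$ and $\hat{\mb h}$, and then Lemma \ref{lem:sample} for each $j$. Since $\sum_{j=1}^J\rho_j\leq\tau$,
\[
W_\tau/\beta\leq4(L+1)^2JR_2+(8L+15)\tau.
\]
Parts (i) and (iii) of Proposition \ref{prop:reduction}, with $L\geq1$, now give
\[
R^*\leq\beta\big(4(L+1)^2JR_2+(24L+48)R_3+4R_1\big)\leq18\beta(L+1)^2J\,(R_1+R_2+R_3).
\]
The output of Algorithm \ref{alg:design} has expected revenue $(R_1+R_2+R_3)/3$, which proves the bound. Besides calling the solver, the design only computes $\tau$, draws samples, and solves $N$ linear programs of polynomial size. \qed

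\section{Proof of Proposition \ref{prop:lower}} \label{app:C}
We use the PCP theorem \cite{ALMSS98} in the following form. There are a constant $\epsilon\in(0,1)$ and a polynomial-time map taking 3CNF formulas of length $\ell$ to 3CNF formulas with $M$ clauses over $3M$ variables, where $M$ depends only on $\ell$ and $\ell\leq M\leq\ell^{O(1)}$. Satisfiable formulas are mapped to satisfiable formulas. Unsatisfiable formulas are mapped to formulas with no good assignment, where an assignment is \textit{good} if it satisfies more than $(1-\epsilon)M$ clauses.

Let $\Phi$ be the set of all satisfiable 3CNF formulas with $M$ clauses over these variables, so that $|\Phi|\leq(6M)^{3M}$. Call a distribution on $\Phi$ \textit{$(Q,\gamma)$-hard} if every circuit of size $Q$, given a formula drawn from it, outputs a good assignment with probability less than $\gamma$.

\begin{lemma} \label{lem:hard}
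Let $0<\gamma<1$. If no distribution on $\Phi$ is $(Q,\gamma)$-hard, then satisfiability at length $\ell$ is decided by a circuit of size $(QM/\gamma)^{O(1)}$.
\end{lemma}
\begin{proof}
Repeatedly take the uniform distribution on the formulas of $\Phi$ not yet handled, and choose a circuit of size $Q$ that finds good assignments for a fraction at least $\gamma$ of them. After $O(\gamma^{-1}M\log M)$ rounds no formula remains. To decide satisfiability, apply the map above, run all the chosen circuits, and accept if one of the outputs is good.
\end{proof}

\textit{The prior.} Fix an integer $G\geq2$ and a distribution $\mathcal D$ on $\Phi$. Let $d\triangleq\lceil\epsilon^{-1}\ln G\rceil$. Take a rooted tree with depths $0,\ldots,G-1$, in which the children of each internal node are labelled by the $M^d$ tuples $(i_1,\ldots,i_d)$ of clause indices.

At a node of depth $g$, place one buyer for each $g\times d$ array of literals in which no row contains both a literal and its negation. The rows are indexed by $0,\ldots,g-1$, one for each ancestor of the node. Every buyer at depth $g$ has value $M^{-dg}$. Each buyer $n$ privately and independently draws a formula $\phi_n$ from $\mathcal D$. Two buyers conflict in the following cases, which adapt the consistency graph of \cite{FGLSS96}.
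\begin{enumerate}
\item They are at the same node.
\item They are at sibling nodes, and for some $a$, row $a$ of one contains a literal whose negation is in row $a$ of the other.
\item One, say $n$, is at depth $a$, and the other is at a proper descendant of $n$'s node with label $(i_1,\ldots,i_d)$, and for some $j$ the entry $(a,j)$ of the latter's array is not a literal of clause $i_j$ of $\phi_n$.
\end{enumerate}

To realize these conflicts, give each buyer an item of his own, and create one item for each pair of buyers. In cases 1 and 2, both bundles contain the item of the pair. For an ancestor and a descendant, the descendant's bundle always contains it, and the ancestor's bundle contains it exactly in case 3. Bundles contain no other items. The bundle of buyer $n$ then depends only on $\phi_n$. So the prior is known-value, and $S\leq N^2$. Counting nodes and arrays gives
\begin{equation} \label{eq:size}
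\max\{M,2^{G-1}\}\leq N\leq G\,(6M^2)^{dG}.
\end{equation}

\begin{lemma} \label{lem:complete}
For this prior, $R^*=W^*=G$.
\end{lemma}
\begin{proof}
Each node has at most one winner, so each depth contributes welfare at most one. To attain this, choose one winner at every node, from the root downward, and fix a satisfying assignment for each winner's formula. At a node with label $(i_1,\ldots,i_d)$, choose an array whose entry $(a,j)$ is a literal of clause $i_j$ in the formula of the winner at the ancestor of depth $a$, and is true under that winner's assignment. None of the three conflicts arises.
\end{proof}

\begin{lemma} \label{lem:sound}
There is a constant $c'$, depending only on $c$, such that if $\mathcal D$ is $(N^{c'},1/(NG))$-hard, then every auction of size $N^c$ has expected welfare at most $3$ under truthful bidding.
\end{lemma}
\begin{proof}
Let buyer $n$ be at depth $a$, and let $z$ be an internal node that is his node or a descendant of it. Define an assignment $\xi(n,z)$ by making a variable true exactly when it occurs unnegated in row $a$ of some winner at a child of $z$. Rows are consistent and winners have no conflicts of the first two kinds. Hence $\xi(n,z)$ makes true every literal in row $a$ of these winners.

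Let $E_n$ be the event that $\xi(n,z)$ is good for $\phi_n$ for some $z$. Fix the random bits of the auction and the formulas of all other buyers. A circuit can then take $\phi_n$, form the bids, run the auction, compute every $\xi(n,z)$, and output a good one if there is one. Since $M,G\leq N$ by \eqref{eq:size}, its size is at most $N^{c'}$ for a suitable $c'$. Hardness and independence give $\Prob{E_n}<1/(NG)$. Welfare never exceeds $G$, so the union of these events contributes at most $1$ to the expected welfare.

Suppose that no $E_n$ occurs. Let $n$ be a winner, and let $z$ be as above. If the child of $z$ with label $(i_1,\ldots,i_d)$ has a winner, the absence of a conflict of the third kind implies that $\xi(n,z)$ satisfies clauses $i_1,\ldots,i_d$ of $\phi_n$. Since $\xi(n,z)$ is not good, the fraction of the children of $z$ that have a winner is at most $(1-\epsilon)^d\leq1/G$.

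By the choice of values, the welfare equals the mean number of winners on a uniformly random path from the root to a leaf. Once the path has met a winner, each further step meets one with probability at most $1/G$. So the welfare is at most $1+(G-1)/G<2$.
\end{proof}

The number $N$ depends only on $\ell$ and $G$, and not on $\mathcal D$. By Lemma \ref{lem:hard} and \eqref{eq:size}, the distribution required in Lemma \ref{lem:sound} exists unless satisfiability at length $\ell$ has a circuit of size $N^{c''}$, where $c''$ depends only on $c$. When it exists, IR and Lemmas \ref{lem:complete} and \ref{lem:sound} bound the revenue by $3=3R^*/G$.

For part (i), $G$ is constant, so $N^{c''}$ is polynomial in $\ell$. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the distribution therefore exists for infinitely many $\ell$.

For part (ii), take $G=\lceil\ell^{\delta/2}\rceil$. By \eqref{eq:size}, $\log N=O(G\log^2\ell)$, so $N^{c''}\leq2^{\ell^\delta}$ for large $\ell$. Assumption \ref{ass:sat} gives the distribution for infinitely many $\ell$. Also $\log\log N=\Omega(\log\ell)$ by \eqref{eq:size}, and hence $G=\Omega(\log N/(\log\log N)^2)$. \qed

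\end{document}
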